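\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\title{Universality on LoRAs:\\
A One-Identity Proof for GL-Invariant Functions\\ of Low-Rank Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank adaptation (LoRA) stores a weight update as a product $UV^\top$, whose
factors are determined only up to an action of $\GL(r)$. \citet{lol} introduced
neural networks that read these factors, and showed that four of their
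architectures approximate every continuous invariant function on compact sets of
full-rank inputs. Their proof combines an orbit separation lemma with a
topological factorization theorem. In this paper, we replace both by one matrix
identity, which writes the target explicitly in terms of $UV^\top$. We obtain the
full theorem using nothing else but the classical approximation property of
multilayer perceptrons. The argument also repairs a step of the original proof,
which treats Procrustes alignment as a continuous map.
\end{abstract}

\section{Introduction}

LoRA finetuning \citep{lora} adds a matrix $UV^\top$ of rank at most $r$ to a
pretrained weight matrix. In Learning on LoRAs (LoL), proposed by \citet{lol}, a
second network receives the factors $U,V$ and predicts a property of the
finetuned model. Replacing $(U,V)$ by $(UR,VR^{-\top})$ with $R\in\GL(r)$ leaves
that model unchanged, so the functions to be learned are $\GL$-invariant. The
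main theorem of \citet[Theorem~2, stated formally as Theorem~3]{lol} says that
four LoL architectures can approximate all continuous functions of this kind on
full-rank inputs.

The difficulty lies with the architectures whose final network sees only the
product $W=UV^\top$. One must show that an invariant target $f$ depends only on
$W$, and that it depends on $W$ continuously. The original proof treats these as
separate problems, the first algebraic and the second topological.

In this work, we settle both at once. If $B$ has $r$ columns and $WB$ has rank
$r$, then invariance under the single matrix $R=V^\top B$ gives
\begin{equation}\label{eq:key}
  f(U,V)=f\Big(WB,\ \big((WB)^+W\big)^\top\Big),
  \qquad\text{where } P^+=(P^\top P)^{-1}P^\top .
\end{equation}
For fixed $B$, the right-hand side is visibly a continuous function of $W$ alone.
A multilayer perceptron (MLP) can therefore approximate $f$ from $W$.
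Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\caption{What each proof uses before it applies universal approximation for MLPs.}
\label{tab:compare}
\smallskip
{\small
\begin{tabular}{lll}
\toprule
Step & \citet{lol} & This paper\\
\midrule
$f$ depends only on $UV^\top$ & Orbit separation lemma & Identity \eqref{eq:key}\\
The dependence is continuous & Factorization theorem of \citet{dg} & The same identity\\
Aligned inputs lie in a compact set & Continuity of alignment (see Appendix~\ref{app:align})
  & Compactness of $\Or(r)$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Background and Related Work}

\paragraph{Universality through orbit separation}
By \citet[Proposition~1.3]{dg}, on a compact set every continuous invariant
function factors continuously through any continuous invariant map to $\RR^N$
that separates orbits. The usual proof passes to the orbit space, inverts a
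continuous bijection from a compact space to a Hausdorff space, and applies the
Tietze extension theorem. \citet[Lemma~3]{lol} verify the separation hypothesis
by a computation with Gram matrices.\footnote{Our numbering and comparisons refer
to the arXiv version of their paper.} That step can be shortened, since it is the
classical uniqueness of full-rank factorizations \citep{piziak}, which
\citet{wolanowsky} also use for attention weights. This is the simplest earlier
route that we know, and it still needs the topological step. \citet{atlas} observe
that an invariant function that is continuous on \emph{all} factor pairs is
constant on the fibers of the product map, including the rank-deficient ones. The
targets considered here need only be defined at full rank.

\paragraph{Recovering low-rank factors}
The linear algebra behind \eqref{eq:key} is known. The projection $(WB)(WB)^+W$
is the range finder of randomized linear algebra \citep{hmt}. Our choice of $R$
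normalizes the second factor so that $V^\top B=I$. This is a standard local
cross-section of the $\GL(r)$ action, of the kind that \citet{bfn} use to build
charts on manifolds of fixed-rank matrices. Our contribution is to observe that
substituting it into $f$ replaces both steps of the orbit separation argument. We
verify the identity directly and use no result from these works.

\paragraph{Canonicalization}
\citet{kaba} prove universality for continuous canonicalization maps; see also
\citet{ma}. \citet{dls} show that for several common group actions no continuous
canonicalization exists. We avoid the issue by enlarging a compact set to its
orbit under a compact group, a device familiar from \citet{yarotsky} and
\citet{maron}.

\section{LoL Architectures}\label{sec:archs}

We first fix notation, and then recall the four architectures of \citet{lol}.

\subsection{Inputs and Symmetries}

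An input consists of $L$ pairs $U_i\in\RR^{n_i\times r}$, $V_i\in\RR^{m_i\times r}$.
We write $U=(U_1,\dots,U_L)$ and $V=(V_1,\dots,V_L)$. \emph{All operations on
tuples are performed layer by layer}, so that
$UV^\top=(U_1V_1^\top,\dots,U_LV_L^\top)$. A tuple has \emph{rank $r$} if each of
its $L$ matrices does. Let
\[
  \cD=\{(U,V): U \text{ and } V \text{ have rank } r\}.
\]
The group $\GL(r)^L$ acts by $(U,V)\mapsto(UR,VR^{-\top})$ and preserves $\cD$. A
function is \emph{$\GL$-invariant} if this action does not change its value. A
map between two spaces of pairs is \emph{$\GL$-equivariant} if it commutes with
the action.

\subsection{The Four Models}

Below, $h$ denotes a real-valued MLP applied to the flattened entries of its
arguments.

\paragraph{MLP} The output is $h(U,V)$.

\paragraph{MLP + $\Or$-Align} The output is $h(UQ,VQ)$, where $Q_i\in\Or(r)$
minimizes $\norm{U_iQ_i-\mathbf U_i}_F^2+\norm{V_iQ_i-\mathbf V_i}_F^2$ for fixed
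templates $\mathbf U_i,\mathbf V_i$. We allow any templates and any rule for
breaking ties.

\paragraph{MLP + Dense} The output is $h(UV^\top)$.

\paragraph{$\GL$-net} The input passes through equivariant linear layers
\begin{equation}\label{eq:linear}
  (U,V)\mapsto(\Phi U,\Psi V),\qquad
  \Phi_i\in\RR^{n_i'\times n_i},\quad \Psi_i\in\RR^{m_i'\times m_i},
\end{equation}
with equivariant nonlinearities between consecutive layers. If the result is
$(\tilde U,\tilde V)$, the output is $h(\tilde U\tilde V^\top)$. We will need only
one linear layer, and hence no equivariant nonlinearity.

\section{Theory}

We now state the results. Both are due to \citet{lol}, and our proofs follow in
the appendices.

\begin{theorem}[Universality]\label{thm:main}
Every continuous $\GL$-invariant function on $\cD$ is, on each compact subset of
$\cD$, a uniform limit of models from any one of the four classes MLP,
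MLP + $\Or$-Align, MLP + Dense, and $\GL$-net.
\end{theorem}

Appendix~\ref{app:main} proves this by testing invariance on one well-chosen
group element. The same approach shortens the classification of linear layers
\citep[Proposition~1]{lol}, originally obtained from Schur's lemma and a
dimension count. That result is independent of Theorem~\ref{thm:main}, and is
proved in Appendix~\ref{app:linear}.

\begin{proposition}[Linear layers]\label{prop:linear}
Every $\GL$-equivariant linear map has the form \eqref{eq:linear}.
\end{proposition}

\section{Conclusion}

Near any update of rank $r$, a pair of factors can be computed from the update by
a rational formula, and an invariant function cannot distinguish this pair from
the stored one. This reduces universality on LoRAs directly to universality of
MLPs. As in the original proof, the approximating $\GL$-net keeps the full input
dimension. What narrow $\GL$-nets can approximate on structured families of LoRAs
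is a separate question.

\appendix

\section{Proof of Universality: Theorem~\ref{thm:main}}\label{app:main}

We use the notion of universality of \citet[Definition~C.1]{lol}.\footnote{That
definition omits the word ``continuous'', but the theorem and its proof there both
assume it.}

\begin{definition}[Full rank $\GL$-universality]
An architecture is \emph{full rank $\GL$-universal} if, whenever $f:\cD\to\RR$ is
continuous and $\GL$-invariant, $K\subset\cD$ is compact, and $\epsilon>0$, it
contains a model $F$ with $\sup_K|F-f|<\epsilon$.
\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
For all $L$, $r$, $n_i$, and $m_i$, each of the four architectures of
Section~\ref{sec:archs} is full rank $\GL$-universal.
\end{theorem}

The only result we quote is the universal approximation theorem.

\begin{proposition}[Theorem~2 of \citet{hornik91}]\label{prop:uat}
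Fix a continuous, bounded, nonconstant activation. If $C\subset\RR^N$ is compact,
$g:C\to\RR$ is continuous, and $\epsilon>0$, then some MLP $h$ satisfies
$\sup_C|h-g|<\epsilon$.
\end{proposition}

We use only the conclusion, so the choice of activation is immaterial.
Appendix~\ref{app:uat} explains why the conclusion holds for every universal
activation, and proves it from scratch for ReLU.

Let $\cM=\{UV^\top:(U,V)\in\cD\}$, with its Euclidean topology. On matrices $P$
with $r$ columns and rank $r$, the map $P\mapsto P^+=(P^\top P)^{-1}P^\top$ is
continuous, and $P^+P=I$.

\begin{lemma}\label{lem:key}
If $f:\cD\to\RR$ is continuous and $\GL$-invariant, then there is a continuous
$g:\cM\to\RR$ with $f(U,V)=g(UV^\top)$ for all $(U,V)\in\cD$.
\end{lemma}

\begin{proof}
For a tuple $B$ of matrices $B_i\in\RR^{m_i\times r}$, let
$\cM_B=\{W\in\cM: WB\text{ has rank }r\}$. These sets are open in $\cM$. They
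cover $\cM$, since $V^\top V$ is invertible for $(U,V)\in\cD$, and so
$UV^\top\in\cM_V$.

Let $W\in\cM_B$, take any $(U,V)\in\cD$ with $UV^\top=W$, and put $R=V^\top B$.
Then $UR=WB$ has rank $r$, so $R\in\GL(r)^L$. Also $W=(WB)R^{-1}V^\top$, so
$(WB)^+W=R^{-1}V^\top$. By invariance,
\[
  f(U,V)=f(UR,VR^{-\top})=f\Big(WB,\ \big((WB)^+W\big)^\top\Big).
\]
The last expression does not involve the choice of $(U,V)$, so $g(W):=f(U,V)$ is
well defined. It is continuous in $W$ on each open set $\cM_B$, so $g$ is
continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Take $f$, $K$, and $\epsilon$ as in the definition.
\begin{enumerate}
\item \textbf{MLP and MLP + O-Align.}
The set $K'=\{(UQ,VQ):(U,V)\in K,\ Q\in\Or(r)^L\}\subset\cD$ is compact, being a
continuous image of $K\times\Or(r)^L$. Proposition~\ref{prop:uat} gives an MLP $h$
with $\sup_{K'}|h-f|<\epsilon$. Since $Q^{-\top}=Q$, invariance gives
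$f(UQ,VQ)=f(U,V)$. Hence
\[
  |h(UQ,VQ)-f(U,V)|\le\sup_{K'}|h-f|<\epsilon
  \qquad\text{for all }(U,V)\in K,\ Q\in\Or(r)^L.
\]
Take $Q=I$ for the MLP, and take $Q$ to be the alignment of $(U,V)$ for
MLP + $\Or$-Align.

\item \textbf{MLP + Dense and GL-net.}
Apply Proposition~\ref{prop:uat} to the function $g$ of Lemma~\ref{lem:key} on the
compact set $\{UV^\top:(U,V)\in K\}$. This gives an MLP $h$ with
\[
  \sup_{(U,V)\in K}|h(UV^\top)-f(U,V)|<\epsilon .
\]
The model $h(UV^\top)$ belongs to MLP + Dense. It is also the $\GL$-net with the
single linear layer $\Phi=I$, $\Psi=I$. \qedhere
\end{enumerate}
\end{proof}

\section{Remarks on the Proof}

\subsection{Other Activations}\label{app:uat}

Suppose that MLPs with some activation approximate every continuous function on
$\RR^N$ uniformly on compact sets, as in \citet{hornik89}. Then they satisfy the
conclusion of Proposition~\ref{prop:uat}, because polynomials are dense in the
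continuous functions on $C$ by the Stone--Weierstrass theorem.

For ReLU there is a standard direct argument, based on the formula of
\citet{mcshane}. With it, the proof of Theorem~\ref{thm:formal} for ReLU networks
relies on no cited result. Put $\eta=\epsilon/4$. As $g$ is bounded and uniformly
continuous, there is $\lambda>0$ with $|g(x)-g(y)|\le\eta+\lambda\norm{x-y}_1$ for
all $x,y\in C$. Choose $y_1,\dots,y_k\in C$ so that each point of $C$ is within
$\ell_1$ distance $\eta/\lambda$ of one of them, and let
\[
  h(x)=\min_j\big(g(y_j)+\lambda\norm{x-y_j}_1\big).
\]
For $x\in C$, every term is at least $g(x)-\eta$, and the term of a nearest $y_j$
is at most $g(x)+3\eta$. Thus $\sup_C|h-g|<\epsilon$. The identity, the absolute
value, and the minimum of two numbers are all computed exactly by ReLU networks,
so $h$ is a ReLU MLP.

\subsection{Alignment Is Not Continuous}\label{app:align}

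For MLP + $\Or$-Align, \citet[Appendix~C]{lol} assert that alignment is continuous
and deduce that the aligned image of $K$ is compact. Both claims can fail. Take
$L=r=1$, $n_1=m_1=2$, and templates $\mathbf U=\mathbf V=e_1$. Let $K$ consist of
the pairs $U=V=(t,1)^\top$ with $|t|\le1$. For $t\ne0$ the minimizer is
$Q=\operatorname{sign}t$. The aligned pair therefore tends to $(e_2,e_2)$ as
$t\downarrow0$ and to $(-e_2,-e_2)$ as $t\uparrow0$. Only one of these limits is
attained, whichever way the tie at $t=0$ is broken, so the image is not closed.
Working on $K'$ makes both claims unnecessary.

\section{Proof of the Linear Layer Classification: Proposition~\ref{prop:linear}}
\label{app:linear}

\begin{proof}
Let $F$ be linear and equivariant. Consider the group element with $R_i=2I$ and
$R_j=I$ for $j\ne i$. On both the input and the output space, it multiplies the
$U_i$ block by $2$, multiplies the $V_i$ block by $1/2$, and fixes all other
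blocks. Since $F$ commutes with it, $F$ respects these eigenspaces. As $i$ is
arbitrary, $F$ sends each input block into the corresponding output block.

Let $T$ be the restriction of $F$ to one block. Then $T(XS)=T(X)S$ for every
$S\in\GL(r)$; for a $V_i$ block, take $R_i=S^{-\top}$. Both sides are linear in $S$
and the invertible matrices span $\RR^{r\times r}$, so this holds for every
$r\times r$ matrix $S$. Define a matrix $A$ by $Ax=T(xe_1^\top)e_1$, where
$e_1,\dots,e_r$ is the standard basis of $\RR^r$. Taking $S=e_je_1^\top$ gives
\[
  T(X)e_j=T(Xe_je_1^\top)e_1=AXe_j\qquad(j=1,\dots,r).
\]
Hence $T(X)=AX$ on each block, which is the form \eqref{eq:linear}.
\end{proof}

\end{document}
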